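# The Price of an Atom: Whittle Independent Component Analysis for Sources That Differ Only in Their Spectral Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Shen and Truong separate sources with mixed spectra by maximizing a Whittle likelihood in which spectral lines are atoms at Fourier frequencies, selected by BIC. We ask whether this works when only the lines distinguish the sources. For sinusoids in Gaussian white noise and a penalty $\gamma\log T$ per atom, the answer is all or nothing. Suppose $\gamma<2$, which includes BIC. If the lines lie at Fourier frequencies, so that the spectral model is exactly right, the estimate converges in law to a uniformly random rotation of the truth. If they miss the grid by polynomially more than $T^{-\gamma/4}$ of its spacing, leakage rescues the estimator, and it attains the Cramér–Rao bound. The exponent is sharp. Suppressing leakage with the Hann taper makes BIC fail at all frequencies. With $\gamma=2$ the untapered estimator is efficient wherever the lines lie, and it reaches the information-theoretic threshold for weak lines on the grid.

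## 1 Introduction

In independent component analysis (ICA) one observes
$$X(t)=AS(t),\qquad t=0,\dots,T-1,$$
where $A$ is an invertible $M\times M$ matrix and the $M\ge2$ sources are independent. The aim is to estimate $A^{-1}$ up to the order and scale of its rows.

Autocorrelated sources can be separated by joint diagonalization [2, 3] or by the Whittle likelihood [4, 5, 6]. Lee, Shen and Truong [1] extended the second approach to mixed spectra. Their estimator, cICA-LSP, follows [7] in writing each log spectrum as a spline plus atoms at Fourier frequencies, and it selects the atoms by BIC. The limit theorems of [1, 3, 6] concern sources without lines. They leave open the question that the atoms raise: *can this likelihood separate sources by their lines alone?*

BIC is known to overestimate the number of sinusoids, and $2\log T$ is the familiar penalty for a search among $T$ candidates [8, 9, 10]. These facts do not answer the question. False atoms carry a vanishing share of the power, true lines exceed the noise floor by a factor of order $T$, and the estimating equations of [4] tolerate wrong spectra. One would expect the overfitting to be harmless for $A$.

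We show that it can leave the rotation of the sources completely undetermined, and we locate the boundary at which this happens. Once an atom is placed, a line costs only the logarithm of its height. Mixing sources whose lines are on the grid therefore lowers the likelihood by only $O(\log T)$. Meanwhile the false atoms add a random function of the unmixing matrix of size about $T^{1/2-\gamma/4}$, and this function decides the maximum. Unlike the inconsistency of Neyman and Scott [11], the effect is a fluctuation and not a bias.

A line off the grid leaks into about $\sqrt T$ frequencies. This leakage turns the likelihood into an $\ell^1$ contrast, reminiscent of those used deliberately in sparse separation [12], which is strong enough to overcome the false atoms.

Section 2 defines the model and the estimators, and Section 3 gives two examples. Section 4 states and proves the results. The proof of failure borrows the antichain argument of Erdős [13], and the lower bound for weak lines is the standard one of sparse detection [14].

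## 2 Independent Component Analysis with Penalized Atoms

### 2.1 Review of the penalized Whittle likelihood

Let $n=\lfloor (T-1)/2\rfloor$, $r_k=2\pi k/T$ and $d_k=T^{-1/2}\sum_tX(t)e^{-ir_kt}$. We call $k\in\{1,\dots,n\}$ a *bin*. Let $\mathcal S$ be the cubic spline space of [1] on a fixed finite set of candidate knots. It contains the constants.

The log spectrum of output $j$ is modelled as $g_{jk}=s_j(r_k)+b_{jk}$, with $s_j\in\mathcal S$ and $b_{jk}\ge0$. For a matrix $W$ with rows $w_j^\top$ and a fixed $\gamma>0$, the criterion is
$$
2n\log|\det W|-\sum_{j,k}\big\{|w_j^\top d_k|^2e^{-g_{jk}}+g_{jk}\big\}-\frac{\gamma\log T}{2}\,\#\{b_{jk}>0\}-\operatorname{pen}(s).\tag{1}
$$
BIC corresponds to $\gamma=1$. The term $\operatorname{pen}(s)$ charges any nonnegative amount, for example the BIC amount, for each knot actually used.

### 2.2 Source model

As in [1], the sources are
$$S_m(t)=\sum_{p=1}^{P_m}R_{mp}\cos(\omega_{mp}t+\phi_{mp})+Y_m(t).$$
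We condition on the amplitudes and phases. Define the *line power* and the *detuning* of source $m$ by
$$\rho_m=\tfrac12\sum_pR_{mp}^2,\qquad \alpha_m=\sum_pR_{mp}\,|\sin(T\omega_{mp}/2)|.$$
The detuning has the order of the largest distance, in bins, from a line of the source to the Fourier grid.

### 2.3 Estimators

The *free* estimator is any measurable maximizer of (1) subject to $\|w_j\|=1$ and $\|s_j\|_\infty\le B$. Here $B$ is fixed, with $B\ge1+2\log\max(\|A\|_{\rm op},\|A^{-1}\|_{\rm op})$. Some bound is needed when $M\ge3$. Otherwise one can choose $w_1^\top d_1=0$, put atoms at all other bins, and let $s_1\to-\infty$.

The *prewhitened* estimator, which the algorithm of [1] targets, adds the constraint that $W\widehat\Sigma_XW^\top$ is diagonal, where $\widehat\Sigma_X$ is the sample covariance. The *Hann version* of either estimator replaces $d_k$ by $(2d_k-d_{k-1}-d_{k+1})/\sqrt6$. No taper is used unless stated.

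Write $\widehat U$ for $\widehat WA$ with its rows scaled to unit length. Consistency means that $\widehat U$ approaches the set of signed permutation matrices in probability.

## 3 Examples

### 3.1 Two sources with three lines each

The first two sources in Simulation I of [1] have lines of amplitude 2 at $\frac{2\pi}{512}(4,8,12)$ and $\frac{2\pi}{512}(9,17,25)$, in white noise of unit variance. Consider these two alone, with both noises Gaussian (the second is uniform in [1]), and use BIC.

Along multiples of 512, Theorem 1 shows that the estimated rotation angle is asymptotically uniform. Along all other values of $T$, Theorem 2 gives $\sqrt T\,\widehat U_{12}\Rightarrow N(0,7/48)$ for the free estimator. Discarding one observation thus repairs it.

The failure needs very long records. At $T=4096$ a fixed output has only about 1.7 false atoms on average, so there is no conflict with the simulations in [1].

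### 3.2 Two pure tones

Let each of two sources have a single line, at fixed distinct frequencies. Corollary 1 shows that the free BIC estimator is inconsistent for *every* choice of these frequencies. With $\gamma=2$ it is efficient for every choice.

## 4 Consistency and Rate of Convergence

### 4.1 Statement of the results

The first condition makes the lines the only difference between the sources. The unit noise variance merely normalizes the columns of $A$.

**Condition 1.** The $Y_m(t)$ are independent $N(0,1)$ variables. The numbers $P_m\ge1$ and $R_{mp}>0$ are fixed. The phases and the frequencies $\omega_{mp}\in(0,\pi)$ may depend on $T$, but the frequencies stay bounded away from each other and from $0$ and $\pi$.

Prewhitening turns unequal line powers into unequal noise floors. The second condition excludes this additional difference, and is not needed for the free estimator.

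**Condition 2.** For the prewhitened estimator, $\rho_1=\dots=\rho_M$.

These conditions are assumed throughout. The results cover both estimators unless stated otherwise, and they hold along any subsequence of $T$.

**Definition 1.** A *test function* is a continuous real function of an $M\times M$ matrix that is unchanged by permuting the rows or changing their signs.

**Theorem 1.** *Let $\gamma<2$. Suppose that $\alpha_m\le T^{-\gamma/4-\eta}$ for some $\eta>0$ and all $m$ in a set $\mathcal G$ of at least two sources. Then*
$$E\varphi(\widehat U)-E\varphi(\widehat UQ)\to0$$
*for every test function $\varphi$ and every orthogonal $Q$ that fixes the coordinates outside $\mathcal G$. In particular the estimator is inconsistent. If $\mathcal G$ contains all the sources, then $E\varphi(\widehat U)\to\int_{O(M)}\varphi(Q)\,dQ$, where $dQ$ is Haar probability measure.*

*For the Hann version with $\gamma<4/3$, the last conclusion holds whatever the frequencies.*

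**Theorem 2.** *Suppose that $\gamma\ge2$, or that $\alpha_m\ge T^{-\gamma/4+\eta}$ for some $\eta>0$ and all but at most one $m$. Order and sign the rows of $\widehat U$ to minimize $\|\widehat U-I\|_F$. Then $\|\widehat U-I\|_F=O_P(T^{-1/2})$. For the free estimator,*
$$
\sqrt T\begin{pmatrix}\widehat U_{jm}\\ \widehat U_{mj}\end{pmatrix}\Rightarrow N(0,J_{jm}^{-1}),\qquad J_{jm}=\begin{pmatrix}1+\rho_m&1\\1&1+\rho_j\end{pmatrix},
$$
*independently over pairs $j<m$. This is the Cramér–Rao bound of the model in which all frequencies, amplitudes and phases are known.*

For $\gamma<2$ the outcome is therefore decided by the second smallest detuning. For fixed frequencies this becomes a question of Diophantine approximation.

**Corollary 1.** *Let the frequencies be fixed. If $P_j+P_m<4/\gamma$ for some pair $j\ne m$, the estimator is inconsistent for every choice of frequencies. If $P_j+P_m>4/\gamma$ for all pairs, the conclusions of Theorem 2 hold for Lebesgue-almost every choice.*

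The next result identifies the contrast that leakage creates.

**Theorem 3.** *For $O\in O(M)$, let $\mathcal P(O)$ be the maximum of (1) over splines and atoms when $W$ is $OA^{-1}$ with normalized rows. Uniformly in $O$,*
$$
\mathcal P(I)-\mathcal P(O)=\frac{\sqrt{2\gamma T\log T}}{\pi}\Big\{\sum_m\alpha_m\Big(\sum_j|O_{jm}|-1\Big)+o_P(1)\Big\}.
$$

Finally, weak lines single out $\gamma=2$ among the penalties $\gamma\ge2$.

**Theorem 4.** *Let each source have one line at a Fourier frequency, now with shrinking amplitude $R_{m1}^2=4\lambda\log T/T$.*

*(a) If $\lambda>1$, the estimator with $\gamma=2$ is consistent.*

*(b) If $1<\lambda<\gamma/2$, then with probability tending to one no atom is selected.*

*(c) If $\lambda<1$, no estimator is consistent for all $A$ and all sequences of such frequencies.*

### 4.2 Proofs

We first eliminate the atoms and localize the remaining parameters. We then prove Theorem 1. The other results follow from separate estimates for the noise and for the lines.

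Below, $c$ and $C$ are positive constants and $L$ is a power of $\log T$. All three may change from line to line. Random inequalities hold with probability tending to one. They, and all $O_P$ and $o_P$ terms, are uniform in the parameters. Unmarked matrix norms are Frobenius norms. Put $N=T^{1-\gamma/2}$.

#### 4.2.1 Reduction and localization

Define $\tau>1$ by $\tau-1-\log\tau=\frac\gamma2\log T$. Then $\tau\sim\frac\gamma2\log T$ and $e^{-\tau}\le T^{-\gamma/2}$. Direct minimization gives
$$
h(y):=\min_{b\ge0}\Big\{ye^{-b}+b+\tfrac\gamma2\log T\,1_{b>0}\Big\}=\begin{cases}y,&y\le\tau,\\ \tau+\log(y/\tau),&y>\tau.\end{cases}
$$
The function $h$ is increasing, concave, subadditive and 1-Lipschitz, and $yh'(y)\le\tau$. For a complex scalar or vector $z$, put $\chi(z)=\sum_jh(|z_j|^2)$. This function is $C\sqrt\tau$-Lipschitz.

Write $D_k=A^{-1}d_k=\nu_k+Z_k$, where $\nu_k$ comes from the lines and the $Z_k$ are independent standard complex normal vectors. In the Hann version the $Z_k$ are 2-dependent and, except at the two end bins, standard. In both cases their joint law is invariant under $O(M)$, and we may assume $\max_k\|Z_k\|\le\log T$.

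Let $U$, with rows $u_j^\top$, be $WA$ with normalized rows, and absorb the row lengths into the $s_j$. Up to a constant, (1) maximized over the atoms equals $\ell(U,s)-\operatorname{pen}(s)$, where
$$
\ell(U,s)=\sum_k\{2\log|\det V_k|-\chi(V_kD_k)\},\qquad V_k=\operatorname{diag}_j(\sigma_{jk})\,U,\quad \sigma_{jk}=e^{-s_j(r_k)/2}.
$$
The new splines are bounded by $2B$, and all those bounded by 1 are feasible.

Let $\widehat\Sigma_S$ be the sample covariance of the sources. Under Condition 2 it equals $(1+\rho_1)I+O_P(T^{-1/2})$. The feasible matrices for the prewhitened estimator are the row normalizations $U(O)$ of $O\widehat\Sigma_S^{-1/2}$, with $O\in O(M)$. Hence
$$\|U(O)-O\|=O_P(T^{-1/2}).\tag{2}$$

Next we describe the lines. Put $a_m=\sqrt T\alpha_m$ and $x_{mp}=T\omega_{mp}/2\pi$. The bin nearest to $x_{mp}$ is called *central*. Let $I_m$ be the set of bins whose nearest line belongs to source $m$.

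Summing geometric series shows that $|\nu_{mk}|\asymp\sqrt T$ at the central bins of source $m$, and that $\nu_{mk}=O(a_m/T)$ outside $I_m$. At a noncentral bin whose nearest line is $(m,p)$,
$$
|\nu_{mk}|=\frac{\sqrt T\,R_{mp}|\sin(T\omega_{mp}/2)|}{2\pi|k-x_{mp}|}+O(a_m/T).\tag{3}
$$
Let $\sum'$ omit the central bins of source $m$. For $1\le x<\max_k|\nu_{mk}|$ we obtain
$$
{\sum_k}'|\nu_{mk}|\le La_m,\qquad \#\{k:|\nu_{mk}|>x\}\asymp1+a_m/x,\tag{4}
$$
and at most $Ca_m/x$ of the counted bins are noncentral.

In the Hann version, taking second differences in $k$ of $(1-e^{iT\omega})/(1-e^{i(\omega-r_k)})$ gives
$$|\nu_{mk}|\le C\sqrt T\sum_p(1+|k-x_{mp}|)^{-3}.\tag{5}$$
In both versions $\sum_k\|\nu_k\|\le L\sqrt T$.

Set $\theta_1=\|U^\top U-I\|$ and $\theta=\max(\theta_1,\|s_1\|_\infty,\dots,\|s_M\|_\infty)$.

**Lemma 1.** *With or without the taper, the estimator lies in $\Theta=\{\theta\le\theta_T\}$, where $\theta_T=L(T^{-1/2}+T^{-\gamma/2})$. So does the maximizer over $s$ at any orthogonal $U$. Without the taper,*
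$$
\sqrt T\|\hat s_j\|_\infty\le O_P(1)+LT^{-1/2}\Big(N+\sum_m|\widehat U_{jm}|a_m\Big).\tag{6}
$$
*In the prewhitened case, $|\ell(U(O),s)-\ell(O,s)|\le L(1+N/\sqrt T)$ for $(O,s)\in\Theta$.*

*Proof.* For $f\in\mathcal S$ let $\Xi(f)=\sum_ke^{-f(r_k)}(\operatorname{Re}Z_kZ_k^*-I)$. On bounded subsets of $\mathcal S$, this function and each of its derivatives have second moment $O(T)$. By Sobolev's inequality, $\Xi$ and its gradient are uniformly $O_P(\sqrt T)$ there. Now
$$\ell=-\sum_k\|Z_k\|^2-\mathcal K-\mathcal E+\mathcal R,\tag{7}$$
where
$$
\begin{aligned}
\mathcal K&=-n\log\det U^\top U+\sum_{j,k}\{e^{-s_j(r_k)}-1+s_j(r_k)\},\\
\mathcal E&=\operatorname{tr}\{(U^\top U-I)\Xi(0)\}+\sum_ju_j^\top\{\Xi(s_j)-\Xi(0)\}u_j,\\
\mathcal R&=\sum_k\{\|V_kZ_k\|^2-\chi(V_kD_k)\}.
\end{aligned}
$$
Since $\operatorname{tr}U^\top U=M$ and $\mathcal S$ has fixed dimension, $\mathcal K\ge cT\theta^2$. Also $|\mathcal E|\le O_P(\sqrt T)\theta$, and
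$$|\mathcal R|\le L\sum_k\|\nu_k\|+L\,\#\{k:\|Z_k\|^2>c\tau\}\le T^{1-c}.$$
Comparison with a feasible point having $s=0$ and $\theta_1=O_P(T^{-1/2})$ gives $\theta\le T^{-c}$ at each maximizer in the statement. We now work in that region.

Call a bin *loud* if $\|Z_k\|>\sqrt\tau-2/\sqrt\tau$, and let $\iota_k$ indicate this event. Apart from the two Hann end bins, it has probability at most $LT^{-\gamma/2}$. Thus $\sum_k\iota_k\le L(1+N)$.

If $k$ is not loud and $|u_j^\top\nu_k|\le\tau^{-1/2}$, the $(j,k)$ term of $\mathcal R$ equals $\sigma_{jk}^2(|u_j^\top Z_k|^2-|u_j^\top D_k|^2)$. Using the bounds on $h$ for the other terms, we find that the derivatives of any $(j,k)$ term in $s_j(r_k)$ and in $u_j$ are bounded respectively by
$$L\{\min(1,|u_j^\top\nu_k|)+\iota_k\}\qquad\text{and}\qquad L(\|\nu_k\|+\iota_k).$$

Replacing $\hat s_j$ by zero cannot improve the criterion. Therefore
$$cT\|\hat s_j\|_\infty\le O_P(\sqrt T)+L\Big\{N+\sum_k\min(1,|\hat u_j^\top\nu_k|)\Big\}.$$
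This proves the claims about $s$, including (6). Moreover $\mathcal R$ is $L(\sqrt T+N)$-Lipschitz in $(U,s)$. For the free estimator, comparison with $(O,0)$, where $O$ is the orthogonal polar factor of $\widehat U$, gives $\theta\le\theta_T$. For the prewhitened estimator use (2). Finally, moving from $O$ to $U(O)$ changes $\mathcal K$ and $\mathcal E$ by $O_P(1)$, and $\mathcal R$ by at most $L(1+N/\sqrt T)$. ∎

#### 4.2.2 The random rotation

Let $\ell^\circ$ be $\ell$ with the lines of the sources in $\mathcal G$ deleted. In the Hann version, take $\mathcal G$ to contain all the sources.

For $O\in O(M)$, define $F(O)$ as the maximum of $\ell^\circ-\operatorname{pen}$ over the points of $\Theta$ whose matrix has polar factor $O$ (free case) or equals $O$ (prewhitened case). The function $F$ is continuous. For $Q$ as in Theorem 1, $F(\cdot\,Q)$ has the same law as $F$.

The main step is to show that $F$ has no near ties.

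**Lemma 2.** *Let $0<\beta<1/2-\gamma/4$. Suppose that $O_1,O_2\in O(M)$ do not differ by a signed permutation of rows. Then they have closed neighbourhoods $B_1,B_2$ such that*
$$\Pr\big(|\max_{B_1}F-\max_{B_2}F|\le T^\beta\big)\to0.$$

*Proof.* Choose a row $u$ of $O_1$ that is not, up to sign, a row of $O_2$. Choose a unit vector $u'$ that is not, up to sign, a row of either. Take $\varepsilon\in(0,1)$ small, with $1-\frac\gamma2(1+\varepsilon)>2\beta$, and then take $B_1,B_2$ small. We can arrange that
$$q(O,x):=\sum_j\min\{(1+\varepsilon)(Ox)_j^2,1\}$$
is at most $1+\varepsilon/2$ when $O\in B_1$ and $x=u$, and equals $1+\varepsilon$ in the other three cases with $O\in B_1\cup B_2$ and $x\in\{u,u'\}$.

Call *sites* the multiples of 7 in a fixed interior frequency band away from all lines. There are at least $cT$ sites, and their values $Z_k$ are independent. Regress the whole noise sequence on these values. Near a site $k$ this reads
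$$Z_{k+l}=\varrho_lZ_k+Z'_{k+l},\qquad 1\le|l|\le2.$$
Here $\varrho_l=0$ without the taper, and $(\varrho_{\pm1},\varrho_{\pm2})=(-2/3,1/6)$ with it. All other bins are uncorrelated with $Z_k$. The residuals are independent of the site values.

Let $E\subset\mathbb C^M$ be the unit ball about $\sqrt{(1+\varepsilon)\tau}\,u$, and choose $H\in O(M)$ with $Hu=u'$. *Mark* a site if $Z_k\in E\cup HE$ and its four neighbouring residuals have norm at most 1. Sites are marked independently, each with probability $T^{-\gamma(1+\varepsilon)/2+o(1)}$. Hence the number $K$ of marked sites satisfies $K/T^{2\beta}\to\infty$ in probability.

At a marked site, $Z_k$ equals $z_k$ or $Hz_k$ for some $z_k\in E$. Condition on the residuals, the marked set, the unmarked site values and the $z_k$. By rotation invariance, what remains random is $K$ independent fair coins.

Let $x\in\{u,u'\}$ be the direction that a coin chooses. Uniformly over the points defining $F(O)$, its site contributes $-\tau q(O,x)+o(\tau)$ to $\ell^\circ$. Each neighbour stays below the threshold $\tau$ and contributes $-\varrho_l^2(1+\varepsilon)\tau+o(\tau)$, whichever way the coin falls. Turning one coin from $u'$ to $u$ therefore increases $\max_{B_1}F-\max_{B_2}F$ by at least $\varepsilon\tau/2-o(\tau)>1$, whatever the other coins show.

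It follows that the coin configurations for which this difference lies in a given unit interval form an antichain in $\{0,1\}^K$. By Sperner's theorem, an antichain has at most $\binom K{\lfloor K/2\rfloor}\le2^K/\sqrt K$ elements. The conditional probability in question is thus at most $(2T^\beta+1)/\sqrt K$. ∎

*Proof of Theorem 1.* We have
$$|\ell-\ell^\circ|\le L\sum_{m\in\mathcal G}\sum_k\min(1,|\nu_{mk}|).$$
By (4) this is at most $L(1+T^{1/2-\gamma/4-\eta})$. In the Hann version it is at most $LT^{1/6}$ by (5), and $1/6<1/2-\gamma/4$ when $\gamma<4/3$. Lemma 1 now provides $\beta<1/2-\gamma/4$ and an orthogonal $\widehat O=\widehat U+o_P(1)$ with
$$F(\widehat O)\ge\max F-T^\beta.$$

Fix $\varepsilon>0$. The pairs with $|\varphi(O_1)-\varphi(O_2)|\ge\varepsilon$ form a compact set, which is covered by finitely many products $B_1\times B_2$ from Lemma 2. With probability tending to one, $\varphi$ therefore varies by at most $\varepsilon$ on $\{F\ge\max F-T^\beta\}$. Hence
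$$\varphi(\widehat U)=\max\{\varphi(O):O\in\arg\max F\}+o_P(1).$$
The same holds for the test function $\varphi(\cdot\,Q)$. The two maxima have the same law by the invariance of $F$, which proves the first claim.

For inconsistency, let $\varphi$ be the distance to the signed permutations and let $Q$ be a rotation through $\pi/4$. For the Haar limit, integrate the first claim over $Q$. ∎

#### 4.2.3 The contribution of the noise

From now on there is no taper. Deleting $\nu_{mk}$ for all $k\notin I_m$ shifts the Gaussian data by a vector of bounded norm, so the two laws are mutually contiguous. Until the last step of the proof of Theorem 2, we may therefore assume that
$$D_k=Z_k+\nu_ke_m\quad(k\in I_m),$$
where $\nu_k$ now denotes the scalar $\nu_{mk}$. The same reduction applies to Theorem 3. All parameters lie in $\Theta$, and $\delta=\|U-I\|$.

We use the following bound twice. Let $f_k(U,s)$ be a function of $Z_k$, set to zero when $\|Z_k\|>\log T$. Suppose it has mean zero and is $T^C$-Lipschitz in $(U,s)$. Suppose also that $|f_k|\le L\,\delta'(U)\xi_k$, where $\delta'$ is Lipschitz and $0\le\xi_k\le2$. Bernstein's inequality on a sufficiently fine net of polynomial size gives
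$$
\Big|\sum_kf_k\Big|\le L\delta'(U)\Big\{1+\Big(\sum_kE\xi_k^2\Big)^{1/2}\Big\}+T^{-1}.\tag{8}
$$

Let $\ell^0$ be $\ell$ with all lines deleted. Define $\mathrm{rem}$ by
$$\ell^0(U,s)-\ell^0(I,s)=G(U)+\mathrm{rem},\qquad G(U)=n\log\det U^\top U-\operatorname{tr}\{(U^\top U-I)\Xi(0)\}.$$
Note that $G(U)\le-cT\theta_1^2+O_P(1)$.

**Lemma 3.** *We have $|\mathrm{rem}|\le L\delta(1+\sqrt N)+T^{-1}$. If $\gamma\ge2$, also*
$$|\mathrm{rem}|\le O_P(\log\log T)+O_P(\sqrt T)\sum_j\|s_j\|_\infty\|u_j-e_j\|.$$

*Proof.* By (7), $\mathrm{rem}$ has two parts. The part from $\mathcal E$ is at most $O_P(\sqrt T)\sum_j\|s_j\|_\infty\|u_j-e_j\|\le L\delta(1+\sqrt N)$. The other part is $\Psi(U,s)-\Psi(I,s)$, where
$$\Psi=\sum_k\{\|V_kZ_k\|^2-\chi(V_kZ_k)\}.$$
Its terms have mean zero, even after truncation, because $(u_j^\top Z_k,\|Z_k\|)$ has the same law for every unit vector $u_j$. They are bounded by $L\delta\iota_k$. Now (8) gives the first claim.

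For the second claim, take a net of the unit sphere with mesh $(\log T)^{-3}$ and at most $L$ points. Then
$$0\le\Psi\le M\max_{u\in\text{net}}\sum_k(|u^\top Z_k|^2+1-\tau)_+.$$
The variables $|u^\top Z_k|^2$ are independent standard exponentials. Each sum therefore has moment generating function $(1+e^{1-\tau})^n=O(1)$ at $1/2$. A union bound gives $\Psi=O_P(\log\log T)$. ∎

#### 4.2.4 The contribution of the lines

Let $\Lambda_m$ be the value of $\sum_{k\in I_m}\{\chi(V_kD_k)-\chi(V_kZ_k)\}$ at $(U,s)$ minus its value at $(I,s)$. Then
$$\ell(U,s)-\ell(I,s)=G(U)+\mathrm{rem}-\sum_m\Lambda_m.\tag{9}$$

Call a bin *good* if $\|Z_k\|\le\sqrt\tau/10$, and *bad* otherwise. A bin is bad with probability at most $T^{-c}$. So all central bins are good, and (4) and Markov's inequality give
$$\sum_{k\in I_m\text{ bad}}|\nu_k|\le T^{-c}a_m.\tag{10}$$

Let $I_m^*$ consist of the good bins of $I_m$ with $|\nu_k|>\sqrt\tau/2$. Then
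$$\Lambda_m=\sum_{k\in I_m^*}\{\chi(UD_k)-\chi(D_k)\}+O\big(T^{-c}(1+a_m)\big).\tag{11}$$
Indeed, a bad bin contributes at most $L|\nu_k|$. A good bin outside $I_m^*$ stays below the threshold, and contributes $\|D_k\|^2-\|Z_k\|^2+O(L\theta_T|\nu_k|)$ at both points. On $I_m^*$, replacing $s$ by zero and $\chi(V_kZ_k)$ by $\|Z_k\|^2$ costs $L\theta_T$ per bin.

Now order and sign the rows of $U$ to minimize $\delta$. Put $\delta_m=\|u_m-e_m\|+\|Ue_m-e_m\|$, and let $\mu_m$ be the second largest modulus in column $m$. Then
$$\mu_m\le\delta_m\le C(\mu_m+\theta_1),\qquad \delta\le C\sum_{m\ne m_0}\delta_m\quad\text{for every }m_0.\tag{12}$$
Only small $\mu_m$ needs comment in the first bound. In that case column $m$ is within $C(\mu_m+\theta_1)$ of some $\pm e_j$. Multiplying by $U^\top$ shows that row $j$ is similarly close to $\pm e_m$. Minimality of $\delta$ forces $j=m$ and the positive sign. The second bound holds because every off-diagonal entry lies in a row or column other than $m_0$, and the rows are unit vectors with nonnegative diagonal entries.

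Define
$$\Gamma_m(x)=\min\{Tx^2,\ \tau+\sqrt\tau\,a_mx\},\qquad \delta_T=\exp(-\tau^{1/4}).$$
Note that $L\sqrt{\delta_T}\to0$ and $T^c\delta_T\to\infty$ for every $L$ and $c$.

**Lemma 4.** *We have*
$$\Lambda_m\ge c\,\Gamma_m(\mu_m)-O_P(1)-o_P(1)a_m\delta_m-L\sqrt N\min(\delta_m,\delta_T).$$
*If $\delta=O(T^{-1/2})$, then*
$$\Lambda_m=\sum_{j\ne m}\sum_{k\in I_m}\{U_{jm}^2|\nu_k|^2+2U_{jm}\operatorname{Re}(\bar\nu_kZ_{jk})\}+o_P(1).$$

*Proof. Case 1: $\delta_m>\delta_T$.* Here $\mu_m\asymp\delta_m$ by (12). We bound each summand of (11) in three ways, omitting errors of size $L\theta_T$.

(i) By subadditivity, $\chi(UD_k)\ge h(\|D_k\|^2)$, while $\chi(D_k)\le h(\|D_k\|^2)+\|Z_k\|^2$. The summand is therefore at least $-\|Z_k\|^2$.

(ii) Suppose $\delta_m|\nu_k|\le1$. Let $y$ and $y'$ be the squared norms of $D_k$ and $UD_k$ with coordinate $m$ deleted. Then $y\le\|Z_k\|^2$ and $|\sqrt{y'}-\sqrt y|\le C\delta_m|\nu_k|$. In particular, both are below $\min(\tau,\|D_k\|^2/2)$. The summand is the increment from $y$ to $y'$ of the 1-Lipschitz function $x\mapsto h(\|D_k\|^2-x)+x$. It is thus at least $-C\delta_m|\nu_k|(1+\|Z_k\|)$.

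(iii) Suppose $\mu_m|\nu_k|>2\sqrt\tau$. Then two coordinates of $UD_k$ exceed the threshold, so $\chi(UD_k)\ge h(\|D_k\|^2)+\tau-\log M$. The summand is at least $\tau/2$.

By (i) and (ii), the negative parts sum to at most
$$
O_P(1)+C\delta_m{\sum_{|\nu_k|>1}}'(1+\|Z_k\|^2)\min(\delta_T^{-1},|\nu_k|)\le O_P(1)\,(1+a_m\delta_m\tau^{1/4}).
$$
The last step integrates the count following (4) over $x\le\delta_T^{-1}$ and applies Markov's inequality. By (4) and (10), at least $c(1+a_m\delta_m/\sqrt\tau)$ bins fall under (iii). Hence $\Lambda_m\ge c(\tau+\sqrt\tau\,a_m\delta_m)$, which suffices.

*Case 2: $\delta_m\le\delta_T$.* Put $\Delta(z,x)=\chi(z+x)-\chi(z)$. We treat row $m$ and the other rows separately.

With $\sigma=\sigma_{mk}$, row $m$ contributes
$$\sum_{k\in I_m}\{\Delta(\sigma u_m^\top Z_k,\sigma U_{mm}\nu_k)-\Delta(\sigma Z_{mk},\sigma\nu_k)\}.$$
Since $1-U_{mm}\le\delta_m^2$, replacing $U_{mm}$ by 1 costs at most $L\delta_m^2\min(1,|\nu_k|)$ per bin. For large $|\nu_k|$ this uses $|\nabla\chi(z)|=2/|z|$ above the threshold. The resulting terms have mean zero, as in Lemma 3, and are bounded by $L\delta_m\{\min(1,|\nu_k|)+\iota_k\}$. By (8), the contribution of row $m$ has modulus at most
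$$
L\delta_m^2(1+a_m)+L\delta_m(1+\sqrt{a_m}+\sqrt N)+T^{-1}\le o(1)(1+a_m\delta_m)+L\delta_m\sqrt N.
$$

A row $j\ne m$ contributes $\sum_{k\in I_m}\Delta(\sigma_{jk}u_j^\top Z_k,\sigma_{jk}U_{jm}\nu_k)$. Rank the bins of $I_m$ by decreasing $|\nu_k|$. Let $b$ be the number of them with $|U_{jm}\nu_k|>\sqrt\tau/2$, and put
$$v_b=\sum_{\text{rank}>b}|\nu_k|^2,\qquad \zeta_b=\sum_{\text{rank}>b}\operatorname{Re}(\bar\nu_kZ_k).$$
A good bin of rank at most $b$ contributes at least $(0.4^2-0.1^2-o(1))\tau\ge\tau/7$. At the other good bins, $\chi$ is quadratic. Replacing $\sigma_{jk}$ by 1 there costs $L\theta_T(1+a_m\delta_m)$ in total. Treating the bad bins as if they were good costs $L|U_{jm}\nu_k|$ each, which (10) controls. So row $j$ contributes at least
$$\tau b/7+U_{jm}^2v_b+2U_{jm}u_j^\top\zeta_b-o(1)(1+a_m\delta_m),\tag{13}$$
and this is an equality, up to the error term, when $b=0$.

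For each fixed $b$ we have $\zeta_b\sim N(0,v_bI/2)$. A union bound gives $\|\zeta_b\|^2\le O_P(1)(1+b)v_b$ simultaneously for all $b$.

If $b\ge1$, the main part of (13) is therefore at least $\tau b/8\ge c(\tau+\sqrt\tau\,a_m|U_{jm}|)$, by (4). If $b=0$, it is at least $cTU_{jm}^2-O_P(1)$, because $v_0=T\rho_m/2+O(1)$ by Parseval's identity. Some $j\ne m$ has $|U_{jm}|\ge\mu_m$, so the first claim follows.

When $\delta=O(T^{-1/2})$, every row $j\neq m$ has $b=0$, all error terms tend to zero, and $u_j$ may be replaced by $e_j$ in (13). This gives the second claim. ∎

*Proof of Theorem 2.* Compare the estimator with $(I,\hat s)$ in the free case, and with $(U(I),\hat s)$ in the prewhitened case. By (2) and Lemmas 3 and 4, the left side of (9) is at least $-O_P(1)$ at the estimator.

From (12) we have $\Gamma_m(\delta_m)\le C\{\Gamma_m(\mu_m)+T\theta_1^2\}$. Since $a_m\le C\sqrt T$, we also have
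$$a_m\delta_m\le C\{1+\Gamma_m(\delta_m)\}.\tag{14}$$
The bound on $G$ and Lemma 4 now give, at the estimator,
$$\sum_m\Gamma_m(\delta_m)\le O_P(1)+C|\mathrm{rem}|+L\sqrt N\min(\delta,\delta_T).\tag{15}$$

Suppose first that $\gamma<2$. Then $a_m\ge T^\eta\sqrt N$ for all but at most one $m$. By (12) and Lemma 3, the last two terms of (15) are at most $LT^{-\eta}\sum_ma_m\delta_m+C/T$. By (14) they can be absorbed, so $\sum_m\Gamma_m(\delta_m)=O_P(1)$. As $\tau\to\infty$, this means $T\delta^2=O_P(1)$.

Suppose next that $\gamma\ge2$, so that $N\le1$. Note that $\|u_j-e_j\|\,|U_{jm}|\le2\delta_m$ for all $j$ and $m$. Lemma 3 and (6) give
$$|\mathrm{rem}|\le O_P(\log\log T)+LT^{-1/2}\sum_ma_m\delta_m.$$
Thus $\sum_m\Gamma_m(\delta_m)=O_P(\log\log T)=o_P(\tau)$, whence $T\delta^2=O_P(\log\log T)$. The first bound of Lemma 3 now gives $\mathrm{rem}=o_P(1)$. A second use of (15) yields $T\delta^2=O_P(1)$.

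For the limit law, put $\mathbf x_{jm}=\sqrt T(U_{jm},U_{mj})^\top$ and $\xi_{jm}=2T^{-1/2}\sum_k\operatorname{Re}(Z_{jk}\bar D_{mk})$. When $\delta=O(T^{-1/2})$, a Taylor expansion of $G$ and Lemmas 3 and 4 turn (9) into
$$-\sum_{j<m}\Big\{\tfrac12\mathbf x_{jm}^\top J_{jm}\mathbf x_{jm}+(\xi_{jm},\xi_{mj})\,\mathbf x_{jm}\Big\}+o_P(1).$$
The free estimator therefore satisfies $\widehat{\mathbf x}_{jm}=-J_{jm}^{-1}(\xi_{jm},\xi_{mj})^\top+o_P(1)$.

Regard $\xi_{jm}$ as a function of the data. The expansion then holds under the original law by contiguity. The deleted means are $O(T^{-1/2})$ per bin, so under that law Parseval's identity gives
$$\xi_{jm}=T^{-1/2}\sum_tY_j(t)S_m(t)+o_P(1).$$
By Lyapunov's theorem, the pairs $(\xi_{jm},\xi_{mj})$ converge to independent $N(0,J_{jm})$ vectors. Finally, $-\sum_tY_j(t)S_m(t)$ is the score for entry $(j,m)$ of $WA$ at $WA=I$ when the sinusoids are known. Hence $J_{jm}$ is the limiting Fisher information per observation. ∎

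*Proof of Corollary 1.* Put $P=P_j+P_m$. By Dirichlet's simultaneous approximation theorem, there are infinitely many $T$ for which all $P$ numbers $T\omega/2\pi$ of this pair lie within $T^{-1/P}$ of integers. If $P<4/\gamma$, then $\gamma<2$ and Theorem 1 applies along this subsequence.

If $P>4/\gamma$, the frequencies for which $\max(\alpha_j,\alpha_m)<T^{-\gamma/4+\eta}$ have measure $O(T^{-P(\gamma/4-\eta)})$. This is summable in $T$ for small $\eta$. The Borel–Cantelli lemma, applied to each pair, verifies the hypothesis of Theorem 2. ∎

*Proof of Theorem 3.* By Lemma 1, it suffices to expand $\ell(I,s)-\ell(O,s)$ uniformly on $\Theta$. We have $G(O)=0$, and $\mathrm{rem}=o_P(\sqrt T)$ by Lemma 3.

The sum in (11) has $O(\sqrt{T/\tau})$ terms, so deleting the noise from it costs $O_P(\sqrt T)$. Restoring the bad bins costs $o_P(\sqrt T)$ by (10). Noise-free terms with $|\nu_k|\le\sqrt\tau$ vanish by orthogonality. Therefore
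$$\Lambda_m=\sum_{k\in I_m}\Big\{\sum_jh(O_{jm}^2|\nu_k|^2)-h(|\nu_k|^2)\Big\}+O_P(\sqrt T).$$
Insert (3), and compare the resulting monotone sums with integrals. This step and the central bins cost $O(\log T)$. The claim follows from
$$\int_{-\infty}^\infty h(\kappa^2/x^2)\,dx=4|\kappa|\,\frac{\tau+1}{\sqrt\tau}$$
and $\tau\sim\frac\gamma2\log T$. ∎

*Proof of Theorem 4.* Lemmas 1 and 3 use only upper bounds on the lines, so they remain valid. Now $a_m=0$, and each line occupies one bin, where $|\nu_k|^2=\lambda\log T$.

(a) Here $\tau\sim\log T$, and so
$$\sum_m\Lambda_m=\tau\Big\{\sum_{j,m}\min(\lambda U_{jm}^2,1)-M+o_P(1)\Big\}.$$
At the estimator, $G+\mathrm{rem}\le O_P(\log\log T)$ by (6) and Lemma 3. The comparison made in the proof of Theorem 2 gives $\sum_{j,m}\min(\lambda\widehat U_{jm}^2,1)\le M+o_P(1)$. On $[0,1]$ we have $\min(\lambda x,1)\ge x$, with equality only at the endpoints. Since $\widehat U$ is asymptotically orthogonal, it approaches the signed permutations.

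(b) On $\Theta$ we have $\max_k\|V_kD_k\|^2\le(\lambda+o_P(1))\log T<\tau$.

(c) Fix the phases, and draw the $M$ frequencies independently and uniformly from the Fourier frequencies in $M$ fixed separated bands. The likelihood ratio against pure noise is a product of $M$ independent averages. Each averages at least $cT$ independent copies of $e^{\kappa\xi-\kappa^2/2}$, where $\xi\sim N(0,1)$ and $\kappa^2=2\lambda\log T$.

Restricting to $\xi\le\kappa+\sqrt\kappa$ changes the mean of a copy by $o(1)$ and leaves a second moment of at most $T^{\lambda+o(1)}=o(T)$. The likelihood ratio therefore tends to 1 in $L^1$. Pure noise has the same law under $A$ and $AQ$ for orthogonal $Q$. Hence the two mixture laws merge in total variation, and no estimator is consistent under both when $Q$ is a rotation through $\pi/4$. ∎

## 5 Conclusion

The Whittle likelihood can separate sources by their lines alone, and can do so efficiently. At the BIC price it succeeds only through leakage, and it returns a random rotation when the lines fit the Fourier grid or the data are Hann tapered. For untapered data, doubling the price of an atom removes the dependence on the grid. Any higher constant misses weak lines that could still separate the sources.

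The results concern the global maximizer, Gaussian white noise and a fixed set of candidate knots. They do not cover the boundary case of detuning $T^{-\gamma/4+o(1)}$. Nor do they cover stepwise searches with extra safeguards, such as the minimum atom mass in the software [15] for the method of [7].
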